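# Constrained Model and Feature Joint Learning Is Optimal up to Logarithms for Log-Concave Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model and feature joint learning lets related linear tasks share a central model and a quadratic feature metric. We ask whether any other use of task relatedness can do substantially better. Suppose that the true task parameters follow a log-concave law, that the inputs lie in an arbitrary known compact subset of $\mathbb R^d$, and that each task has $m$ examples. Input and noise distributions may depend on the task. We determine the worst-case excess absolute-loss risk of the best learner, up to factors polylogarithmic in $m$ and $d$. It is given by a covering problem that involves only the input set and the covariance of the tasks. Given the mean and covariance, joint learning with one additional convex constraint attains this risk, even on adversarial sequences. For Gaussian tasks the logarithmic factors do not depend on $d$. Without the constraint, joint learning is optimal when $m\ge d$, and loses a worst-case factor $\min\{\sqrt m,\sqrt{d/m}\}$ when $m\le d$, both up to logarithms. The main tool is a dimension-free inverse theorem for Rademacher sums. We make no claim about computational cost.

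## 1 Introduction

Multi-task learning (MTL) rests on a decision about what related tasks should share. Linear methods have mostly followed two routes. Model learning keeps all tasks near a common hyperplane [Evgeniou and Pontil, 2004]. Feature learning gives them a common quadratic metric [Argyriou *et al.*, 2008]. Li *et al.* [2015] combined the two and argued that the combination captures relatedness well. Their evidence is an upper bound for inputs in a Euclidean ball, which leaves open whether a different kind of sharing would be much better.

One line of related work bounds the risk or regret obtained with a learned center or metric [Pontil and Maurer, 2013; Denevi *et al.*, 2019; Khodak *et al.*, 2019]. Another studies statistical rates for tasks in a common subspace, under regularity assumptions on the inputs [Boursier *et al.*, 2022; Niu *et al.*, 2024; Cai *et al.*, 2026]. These results do not identify the best achievable risk for a given population of tasks on a given input domain.

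The closest work concerns the choice of regularizer. Srebro *et al.* [2011] showed that mirror descent with a suitable, generally non-quadratic, regularizer is nearly optimal for online learning. Levy and Duchi [2019] showed that rescaled gradient methods are minimax optimal under quadratic convexity and coordinate symmetry assumptions, and can be far from optimal otherwise. For the worst parameter in a convex set, a center and a metric are therefore not enough.

In this paper we show that averaging over tasks changes the answer. For every log-concave population, including the uniform law on any convex body, a quadratic regularizer on a suitable convex set is optimal up to logarithms. This holds for every compact input set and every sample size. The competing learner may be nonlinear and may have seen unlimited data from other tasks. We also determine how much the formulation of Li *et al.* loses by omitting the convex constraint.

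The main difficulty is the regime $m\ll d$, where a sum of $m$ random inputs can be far from Gaussian. We handle it by converting a denoiser for such a sum into a denoiser for one summand, with nearly $m$ times smaller error.

## 2 Constrained model and feature joint learning

Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and $B_2$ is its unit ball. The letters $g,z,z',z_j$ denote standard Gaussian vectors, and the $\varepsilon_i$ are independent uniform signs.

### 2.1 The formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and contain a nonzero point. Let $\mu$ be a law on $\mathbb R^d$ with mean $w_0$ and covariance $\Sigma\succ0$. A *task* is a pair $(v,P)$, where $v\in\mathbb R^d$ and $P$ is a distribution on $\mathcal X\times\mathbb R$. An *environment* is a law on tasks under which $v\sim\mu$.

A learner receives $m$ independent examples from $P$ and returns any function $f:\mathcal X\to\mathbb R$. Its excess risk is
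$$\mathbb E\,[\,l(y,f(x))-l(y,\langle v,x\rangle)\,],$$
where the expectation covers the task, the sample and a fresh example $(x,y)\sim P$.

For the absolute loss $l(y,p)=|y-p|$, call an environment *well specified* if $\langle v,x\rangle$ is always a conditional median of $y$. Then $v$ is the best predictor for its task, linear or not. For this loss, define
$$\mathcal E_m(\mu,\mathcal X)=\sup_{\text{well-specified environments}}\ \inf_{\text{learners}}\ \text{excess risk}. \tag{1}$$
The learner in (1) knows the environment, so data from other independent tasks cannot help it. A lower bound on $\mathcal E_m$ therefore applies to every MTL method, with any number of tasks.

We compare (1) with the rule that predicts by $w_0+\hat w$, where
$$\hat w=\arg\min_{w\in\mathcal B}\ \sum_{i=1}^m l(y_i,\langle w_0+w,x_i\rangle)+\tfrac12\langle w,D^{-1}w\rangle . \tag{2}$$
The center $w_0$, the metric $D$ and the convex set $\mathcal B$ are shared by all tasks. For $\mathcal B=\mathbb R^d$, this is problem (5) of [Li *et al.*, 2015] for one task, with the shared variables fixed and the regularization constant absorbed into $D$.

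### 2.2 An equivalent covering problem

For a compact set $\mathcal K$, write $W_\Sigma(\mathcal K)=\mathbb E\max_{x\in\mathcal K}\langle\Sigma^{1/2}g,x\rangle$. Define
$$\Gamma_m(\Sigma,\mathcal X)=\inf\Big\{m\,W_\Sigma(\mathcal K)+\sqrt{m\operatorname{tr}(A^T\Sigma A)}\ :\ \mathcal X\subset\mathcal K+AB_2\Big\}, \tag{3}$$
where $\mathcal K=-\mathcal K$ is compact and $A\in\mathbb R^{d\times d}$. Each input is split into a part on which the tasks barely differ and a part that lies in an ellipsoid.

**Theorem 1.** *Let $m,d\ge1$. If $\mu$ is Gaussian, then*
$$\frac{c}{\log^4(2m)}\cdot\frac{\Gamma_m}{m}\ \le\ \mathcal E_m\ \le\ C\sqrt{\log(2m)}\cdot\frac{\Gamma_m}{m}.$$
*If $\mu$ is log-concave, then*
$$\frac{c}{\log^4(2m)\sqrt{\log(2d)}}\cdot\frac{\Gamma_m}{m}\ \le\ \mathcal E_m\ \le\ C\log(2dm)\cdot\frac{\Gamma_m}{m}.$$
*Algorithm 1 below attains the upper bounds in every environment, well specified or not, and for every loss that is convex and 1-Lipschitz in the prediction. If $w^{(i)}$ is its solution on the first $i$ examples, the same upper bounds hold for the average regret*
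$$\mathbb E_{v\sim\mu}\ \sup_{(x_i,y_i)_{i\le m}}\ \frac1m\sum_{i=1}^m\big[l(y_i,\langle w_0+w^{(i-1)},x_i\rangle)-l(y_i,\langle v,x_i\rangle)\big].$$

The lower bounds rest on the following inverse theorem. It says that a set with small Rademacher sums, in any norm, has a cheap cover of the form (3).

**Theorem 2.** *For every norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, every compact $\mathcal X$ and every $m\ge1$,*
$$\Gamma_m(I,\mathcal X)\le C\log^2(2m)\cdot\mathbb E\|g\|_*\cdot\sup_{x_1,\dots,x_m\in\mathcal X}\mathbb E\Big\|\sum_{i=1}^m\varepsilon_ix_i\Big\| .$$

### 2.3 A learning algorithm

**Algorithm 1** Constrained model and feature joint learning

**Input:** $\mathcal X$, $m$, $w_0$, $\Sigma$.

1. Choose a cover $(\mathcal K,A)$ in (3) with $A$ invertible and cost at most $2\Gamma_m$.
2. Set $\eta=\sqrt{\operatorname{tr}(A^T\Sigma A)/m}$ and $D=\eta(AA^T)^{-1}$.
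3. Set $r=C\log(2dm)W_\Sigma(\mathcal K)$. For Gaussian tasks, use $r=C\sqrt{\log(2m)}\,W_\Sigma(\mathcal K)$.
4. Set $\mathcal B=\{w:\max_{x\in\mathcal K}\langle w,x\rangle\le r\}$ and solve (2) for each task.

**Remark 1.** Replacing each loss by its linearization turns the online form of (2) into lazy projected gradient descent, with the same regret bound. An online learner yields a batch learner by averaging its predictors. Hence, under the assumptions of Theorem 1, no mirror map improves this task-averaged regret by more than logarithmic factors. Likewise, adversarial sequences are only logarithmically harder than independent samples.

## 3 Theoretical Analysis

Replacing $x$ by $\Sigma^{1/2}x$ and $v$ by $\Sigma^{-1/2}v$, we assume $\Sigma=I$ in this section and write $W=W_I$.

### 3.1 Known tools

For a bounded random vector $Z$ independent of $z$, let $e_Z(s)=\mathbb E|Z-\mathbb E[Z\mid sZ+z]|^2$. This function is nonincreasing. Mutual information satisfies $I(Z;sZ+z)=\int_0^s u\,e_Z(u)\,du$ [Guo *et al.*, 2005]. Consequently
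$$\tfrac12s^2e_Z(s)\le I(Z;sZ+z)\le\tfrac12s^2\,\mathbb E|Z-\mathbb EZ|^2, \tag{4}$$and the same holds conditionally on side information. For any $Y$ jointly distributed with $g$, the variational formula for relative entropy gives
$$\mathbb E\,|\mathbb E[g\mid Y]|^2\le2I(g;Y). \tag{5}$$

We use Kahane's inequality: the first and second moments of the norm of a Rademacher or Gaussian sum are comparable. We also use Borell's lemma: if $Z$ is log-concave and $\mathbb P(\|Z\|\le1)\ge9/16$, then $\mathbb E\|Z\|\le C$.

Finally, every isotropic log-concave $w$ satisfies $\operatorname{Var}f(w)\le C\,\mathbb E|\nabla f(w)|^2$ [Bizeul *et al.*, 2026, Theorem 1.1]. In particular, Lipschitz functions of $w$ concentrate exponentially. Theorem 2 and the Gaussian case of Theorem 1 do not need this result. Using the earlier bound of Klartag [2023] instead would change only powers of $\log d$.

The next lemma combines this Poincaré inequality with results of Eldan and Lehec [2014] and Bizeul and Klartag [2025]. We include the localization argument for its left inequality.

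**Lemma 1.** *For isotropic log-concave $w$ and every seminorm,*
$$c\,\mathbb E\|g\|/\sqrt{\log(2d)}\le\mathbb E\|w\|\le C\sqrt{\log(2d)}\,\mathbb E\|g\|.$$

*Proof.* Let $\tau$ be the supremum of $\|\mathbb E\langle\theta,w\rangle ww^T\|_F$ over unit vectors $\theta$ and isotropic log-concave laws. For $G=\mathbb E\langle\theta,w\rangle ww^T$, we have $\|G\|_F^2\le\sqrt{\operatorname{Var}(w^TGw)}\le C\|G\|_F$. Thus $\tau\le C$. Eldan and Lehec prove $\mathbb E\|w\|\le C\tau\sqrt{\log(2d)}\,\mathbb E\|g\|$, which gives the right inequality.

For the left inequality, observe $tw$ plus a Brownian motion. The posterior is log-concave. Its mean $a_t$ and covariance $Q_t$ satisfy
$$da_t=Q_t\,dB_t,\qquad dQ_t=\sum_kH_{k,t}\,dB^k_t-Q_t^2\,dt,$$
where $B$ is a Brownian motion and the $H_{k,t}$ are slices of the third central moment. Hence $\sum_kH_{k,t}^2\preceq\tau^2\|Q_t\|_{\rm op}^3I$.

Let $t_0=c/\log(2d)$, and let $\sigma$ be the minimum of $t_0$ and the first time that $\|Q_t-I\|_{\rm op}=1/2$. Up to time $\sigma$ the drift of $Q_t$ has norm at most $1/4$. The exponential inequality for matrix martingales gives $\mathbb P(\sigma<t_0)\le2de^{-c'/t_0}\le1/4$, for an absolute $c'>0$ and small enough $c$.

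The vector $a_\sigma+B_{t_0}-B_\sigma$ is a stochastic integral with integrand $\succeq I/2$. Itô's formula for the heat extension of the convex function $\|\cdot\|$ therefore gives
$$\tfrac12\sqrt{t_0}\,\mathbb E\|g\|\le\mathbb E\|a_\sigma+B_{t_0}-B_\sigma\|\le\mathbb E\|w\|+\tfrac14\sqrt{t_0}\,\mathbb E\|g\|.\qquad\square$$

### 3.2 From a sum to one summand

Put $n=\lceil\log_2(2m)\rceil$. Bernstein's inequality states that $|q'(0)|\le n\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $n$. By Hahn–Banach, the functional $q\mapsto q'(0)$ is represented by a signed measure on $[-1,1]$ of total variation at most $n$. We may replace this measure by its odd part.

Normalizing its absolute value gives a symmetric random variable $\lambda\in[-1,1]$ and a function $p$ with
$$|p|\le n,\qquad \mathbb E[p(\lambda)\lambda]=1,\qquad\mathbb E[p(\lambda)\lambda^k]=0\quad(k=0,2,3,\dots,n). \tag{6}$$
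This device comes from the logarithmic bound on the Rademacher projection; see [Pisier, 1989]. The next lemma combines it with the classical Hoeffding decomposition and is the central step of the paper.

**Lemma 2.** *Let $X$ be a bounded random vector and let $S=\sum_{i\le m}\lambda_iX_i$, where the $\lambda_i$, the $X_i$ and $g$ are independent, $\lambda_i\sim\lambda$ and $X_i\sim X$. Let $M=\mathbb E\operatorname{Cov}(S\mid S+g)$. If $M\preceq I/2$, then*
$$e_X(2)\le\frac{9n^2}{m}\operatorname{tr}M .$$

*Proof.* Write $\hat S(y)=\mathbb E[S\mid S+g=y]$, $\xi=\hat S(S+g)-S$ and $h(g)=\mathbb E[\xi\mid g]$. Given $g$, the vectors $\mathbb E[\xi\mid\lambda_i,X_i,g]-h(g)$ are independent and centered. Their sum is an orthogonal projection of $\xi$. By symmetry, each has second moment at most $\mathbb E|\xi|^2/m=\operatorname{tr}M/m$.

Let $S'=S-\lambda_1X_1$ and $f(y)=\mathbb E[\hat S(y+S')-S']$. We have shown that, for independent $\lambda,X,g$,
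$$f(\lambda X+g)=\lambda X+h(g)+R(\lambda,X,g),\qquad\mathbb E|R|^2\le\operatorname{tr}M/m. \tag{7}$$

Expand $h=\sum_kh_k$ by Hermite degree. Then $h_0=0$ and $\sum_k\mathbb E|h_k|^2\le\operatorname{tr}M$. The error $\xi$ is orthogonal to every function of $S+g$, and $g=(S+g-\hat S)+\xi$. Therefore $\mathbb E\,\xi g^T=M$, that is, $h_1(g)=Mg$.

Now suppose that we observe $Y=X+z/2$. With fresh $\lambda$ and $z'$, define
$$F(Y)=\mathbb E_{\lambda,z'}\Big[p(\lambda)\,f\big(\lambda Y+\sqrt{1-\lambda^2/4}\,z'\big)\Big].$$
The argument of $f$ is $\lambda X+g$, where $g=(\lambda/2)z+\sqrt{1-\lambda^2/4}\,z'$. This $g$ is standard Gaussian and independent of $(\lambda,X)$, so (7) applies. Mehler's formula gives $\mathbb E_{z'}h_k(g)=(\lambda/2)^kh_k(z)$. By (6),
$$F(Y)=X+\tfrac12Mz+\sum_{k>n}2^{-k}\,\mathbb E[p(\lambda)\lambda^k]\,h_k(z)+\mathbb E[p(\lambda)R\mid X,z].$$
The last two terms have $L^2$ norms at most $n2^{-n-1}\sqrt{\operatorname{tr}M}$ and $n\sqrt{\operatorname{tr}M/m}$. Hence
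$$\|F(Y)-MY-(I-M)X\|_{L^2}\le\tfrac32n\sqrt{\operatorname{tr}M/m}.$$
Since $\|(I-M)^{-1}\|_{\rm op}\le2$, the estimator $(I-M)^{-1}(F(Y)-MY)$ has the claimed error. $\square$

The next lemma bounds information over all scales at once. It is a form of the information-theoretic approach to majorizing measures in [Liu, 2025; Zadik, 2026], and its idea is taken from that line of work.

**Lemma 3.** *For bounded $S$ independent of $g$,*
$$\sum_{j\in\mathbb Z}2^{-j}I(S;2^jS+g)\le4\big(\mathbb E\|S\|^2\,\mathbb E\|g\|_*^2\big)^{1/2}.$$

*Proof.* For $\theta,s>0$, let
$$G(s)=\max_u\ \langle g,u\rangle-\tfrac\theta2\|u\|^2-\tfrac s2|u-S|^2 .$$
The maximizer $u_s$ depends only on $sS+g$. The function $G$ is convex, with $G'(s)=-|u_s-S|^2/2$. Also,
$$\langle g,S\rangle-\tfrac\theta2\|S\|^2\le G(s)\le\|g\|_*^2/(2\theta).$$
Integrating $G'$ and taking expectations gives $\int_0^\infty e_S(s)\,ds\le\theta\,\mathbb E\|S\|^2+\theta^{-1}\mathbb E\|g\|_*^2$. Optimize over $\theta$. Then use the integral formula for mutual information and $\sum_{j:2^j\ge u}2^{-j}\le2/u$. $\square$

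### 3.3 Proof of Theorem 2

Let $\Lambda$ be the product of $\mathbb E\|g\|_*$ and the supremum in Theorem 2. Let $\mathcal X_0$ be a finite subset of $\mathcal X\cup(-\mathcal X)$. Fix an arbitrary joint law of $(g,X)$ with $g$ standard Gaussian and $X\in\mathcal X_0$.

Form $S$ from independent copies of $X$ as in Lemma 2. Put $I_j=I(S;2^jS+z)$ and $b_j=2^{-j}I_j$. Condition on the $|\lambda_i|$ and $X_i$, and apply the contraction principle and Kahane's inequality. Lemma 3 then gives
$$\sum_jb_j\le C\Lambda. \tag{8}$$

**Step 1: removing directions.** Fix a large integer $J$. We construct decreasing orthogonal projections $I=P_{-J}\succeq\dots\succeq P_J$.

At level $j$, start with $P=P_{j-1}$. Consider the error matrix for estimating $2^jPS$ from $P(2^jS+z)$. If it has an eigenvalue above $1/2$, remove a corresponding eigenvector from the range of $P$, and repeat. Call the final projection $P_j$.

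By the chain rule and the conditional form of (4), each removal lowers the mutual information by at least $1/4$. The initial information is at most $I_j$, so
$$\operatorname{rank}(P_{j-1}-P_j)\le4I_j .$$
The final error matrix is $\preceq I/2$, and by (4) its trace is at most $2I_j$. Thus Lemma 2 applies to $2^jP_jX$ in the range of $P_j$.

**Step 2: decomposing $X$.** For $-J<j\le J$, let $Y_j=2^{j+1}P_jX+z_j$, with independent noises that are also independent of $(g,X)$. Define
$$\hat X_j=\mathbb E[X\mid Y_{\le j}],\qquad\hat X_{-J}=\mathbb EX,\qquad\beta_j=2^j\,\mathbb E|P_j(X-\hat X_j)|^2.$$
Lemma 2 gives $\beta_j\le18n^2b_j/m$ for $j>-J$. Also $\beta_{-J}\le2^{-J}\mathbb E|X|^2$. By (8),
$$\beta:=\sum_j\beta_j\le Cn^2\Lambda/m+o(1)\qquad(J\to\infty).$$
Telescoping gives $X=X'+X''$, where
$$X'=\mathbb EX+\sum_{j>-J}P_j(\hat X_j-\hat X_{j-1}),\qquad X''=\sum_{j>-J}(P_{j-1}-P_j)(X-\hat X_{j-1})+P_J(X-\hat X_J).$$

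We first bound the correlation of $X'$ with $g$. Data processing, the chain rule and (4) give
$$I(g;Y_{\le j})\le I(X;Y_{\le j})\le\sum_{-J<i\le j}\tfrac12\,4^{i+1}\,2^{1-i}\beta_{i-1}=4\sum_{-J<i\le j}2^i\beta_{i-1}.$$
The increment $P_j(\hat X_j-\hat X_{j-1})$ is a function of $Y_{\le j}$, with second moment at most $2^{1-j}\beta_{j-1}$. By (5) and two applications of Cauchy–Schwarz,
$$\mathbb E\langle g,X'\rangle\le4\sum_j\Big(\beta_{j-1}\sum_{i\le j}2^{i-j}\beta_{i-1}\Big)^{1/2}\le4\sqrt2\,\beta. \tag{9}$$

For $X''$, let $N(Z)=\operatorname{tr}[(\mathbb EZZ^T)^{1/2}]$. This is the nuclear norm of the map $u\mapsto\langle u,Z\rangle\in L^2$. It is therefore subadditive and does not increase under conditional expectation. If $Z$ lies in a fixed $k$-dimensional subspace, then $N(Z)\le\sqrt{k\,\mathbb E|Z|^2}$. Hence
$$N(X'')\le\sum_j\sqrt{8b_j\beta_{j-1}}+\sqrt{d2^{-J}\beta_J}\le Cn\Lambda/\sqrt m+o(1). \tag{10}$$

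Set $\varphi(x)=\mathbb E[X'\mid X=x]$. The noises are independent of $(g,X)$, so $\mathbb E\langle g,\varphi(X)\rangle=\mathbb E\langle g,X'\rangle$. Moreover $X-\varphi(X)=\mathbb E[X''\mid X]$. We also have the identity
$$\inf_{H\succ0}\ \tfrac12\operatorname{tr}H+\tfrac m2\mathbb E\langle Z,H^{-1}Z\rangle=\sqrt m\,N(Z).$$
Write $|u|^2_{H^{-1}}=\langle u,H^{-1}u\rangle$. Then (9) and (10) show that
$$\inf_{\varphi,H}\ \tfrac12\operatorname{tr}H+m\,\mathbb E\Big[\langle g,\varphi(X)\rangle+\tfrac12|X-\varphi(X)|_{H^{-1}}^2\Big]\le Cn^2\Lambda. \tag{11}$$

**Step 3: one cover for all inputs.** The objective in (11) is jointly convex in $(\varphi,H)$. It is affine in the finite-dimensional vector
$$\big(\mathbb P(X=x),\ \mathbb E[g\mathbf 1_{X=x}]\big)_{x\in\mathcal X_0},$$
which ranges over a compact convex set as the coupling varies. By the minimax theorem, there is a single pair $(\varphi,H)$ with $\frac12\operatorname{tr}H+mV\le Cn^2\Lambda$, where
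$$V=\mathbb E\max_{x\in\mathcal X_0}\Big[\langle g,\varphi(x)\rangle+\tfrac12|x-\varphi(x)|^2_{H^{-1}}\Big].$$
Let $\rho=\max_x|x-\varphi(x)|_{H^{-1}}$. Then $V\ge W(\varphi(\mathcal X_0))$ and $V\ge\rho^2/2$. With $A=\rho H^{1/2}$ we obtain $\mathcal X_0\subset\varphi(\mathcal X_0)+AB_2$, and
$$mW(\varphi(\mathcal X_0))+\sqrt m\|A\|_F\le2mV+\tfrac12\operatorname{tr}H\le Cn^2\Lambda .$$

Take $\mathcal X_0$ to be a $\delta$-net and put $\mathcal K_0=\varphi(\mathcal X_0)+\delta B_2$. Both $\mathcal X$ and $-\mathcal X$ lie in $\mathcal K_0+AB_2$. Hence $\mathcal X\subset\frac12(\mathcal K_0-\mathcal K_0)+AB_2$. The symmetric set $\frac12(\mathcal K_0-\mathcal K_0)$ has the same width as $\mathcal K_0$. Letting $\delta\to0$ completes the proof. $\square$

### 3.4 The upper bounds in Theorem 1

This is a stability argument in the manner of Bousquet and Elisseeff [2002]. Write
$$h(w)=\max_{x\in\mathcal K}\langle w,x\rangle,\qquad l_i(w)=l(y_i,\langle w_0+w,x_i\rangle).$$
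The cover gives $|\langle x,u\rangle|\le h(u)+|A^Tu|$ for all $x\in\mathcal X$.

Let $u=w^{(i)}-w^{(i-1)}$ and $\Delta=l_i(w^{(i-1)})-l_i(w^{(i)})$. Adding the strong convexity inequalities for the two objectives gives $|A^Tu|^2/\eta\le\Delta$. Both solutions lie in $\mathcal B$, so $h(u)\le2r$. Therefore $\Delta\le2r+\sqrt{\eta\Delta}$, which implies $\Delta\le4r+\eta$.

By induction on $m$, every $w\in\mathcal B$ satisfies $\sum_il_i(w^{(i)})\le\sum_il_i(w)+|A^Tw|^2/(2\eta)$. The average regret against $w_0+w$ is thus at most
$$\frac{|A^Tw|^2}{2\eta m}+4r+\eta. \tag{12}$$

The excess risk also satisfies (12). Indeed, for independent examples, exchangeability gives
$$\mathbb E\,l_{m+1}(w^{(m)})\le4r+\eta+\frac1{m+1}\,\mathbb E\sum_{i\le m+1}l_i(w^{(m+1)}),$$
and we can compare $w^{(m+1)}$ with $w$ in its own objective. If $w\notin\mathcal B$, comparing with $0$ instead adds at most $h(w)+|A^Tw|$ to (12).

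Now let $w=v-w_0$. Since $\mathcal K$ is symmetric, the Lipschitz constant of $h$ satisfies
$$\max_{x\in\mathcal K}|x|\le\sqrt{\pi/2}\;W(\mathcal K). \tag{13}$$
For Gaussian $\mu$, concentration gives $\mathbb E\,h(w)^2\le r^2$ and $\mathbb P(h(w)>r)\le1/m$. For log-concave $\mu$, the same two bounds follow from Lemma 1 and exponential concentration.

By Cauchy–Schwarz, the event $w\notin\mathcal B$ contributes at most $(r+\|A\|_F)/\sqrt m$ in addition to (12). With $\eta=\|A\|_F/\sqrt m$, the total is at most
$$5r+3\|A\|_F/\sqrt m. \tag{14}$$
This proves both upper bounds. $\square$

**Remark 2.** Approximate moments suffice. Suppose that $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ and $|\Sigma^{-1/2}(\hat w_0-w_0)|\le1$. The cost of every cover changes by at most a factor $\sqrt2$. By (13), the error in the center adds only $CW(\mathcal K)$ to $h(w)$, and it adds at most $\|A\|_F$ to $|A^Tw|$. Thus the bounds persist with larger constants. If the parameters of $Cd$ independent earlier tasks are known, their empirical moments meet these conditions with probability at least $0.9$ [Adamczak *et al.*, 2010].

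### 3.5 The lower bounds in Theorem 1

We show that a good learner defines a set of tasks with large probability and small Rademacher complexity. Theorem 2 then applies.

**Step 1: a learner that is good for most tasks.** Fix $\alpha>8\mathcal E_m$ and put $\delta=\alpha/(2\sqrt m)$. Choose a ball $U=\rho B_2$ with $\mu(U)\ge7/8$, and a finite $(\alpha/\rho)$-net $\mathcal X_0\subset\mathcal X$. Let $b\ge\alpha$ bound $|\langle v,x\rangle|$ on $U\times\mathcal X$.

A *design* $\omega$ is a list $(x_j,t_j)_{j\le k}$ with $1\le k\le m$, $x_j\in\mathcal X_0$ and $t_j\in\delta\mathbb Z\cap[\alpha,2b+\delta]$. There are finitely many designs. Given $v$ and $\omega$, an example is drawn by choosing $j$ uniformly and setting
$$x=x_j,\qquad y\sim\mathcal N(\langle v,x_j\rangle,\sigma_j^2),\qquad\sigma_j=2t_j\sqrt{m/k}.$$
These tasks are well specified. Let $R(\mathcal A,v,\omega)\ge0$ be the excess risk of a learner $\mathcal A$ on such a task. For $v\in U$, clipping predictions to $[-b,b]$ does not increase it, so we consider only clipped learners.

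Every kernel $\pi(\omega\mid v)$ defines an environment. The payoff $\int_U\sum_\omega\pi(\omega\mid v)R(\mathcal A,v,\omega)\,d\mu$ is convex in $\mathcal A$. It is affine and continuous on the weak-* compact convex set of kernels. By the minimax theorem, some learner satisfies $\int_U\max_\omega R\,d\mu\le\alpha/8$. Markov's inequality shows that
$$G=\{v\in U:\max_\omega R(\mathcal A,v,\omega)\le\alpha\}$$
has $\mu(G)\ge3/4$.

**Step 2: no large cubes.** Fix $x_1,\dots,x_m\in\mathcal X_0$. Let $F$ consist of the vectors $(\langle v,x_i\rangle)_{i\le m}$, $v\in G$, rounded to the nearest point of $(\delta\mathbb Z)^m$. A *$t$-cube of dimension $k$* is a set of $k$ coordinates, each with two values at distance at least $t$, such that all $2^k$ patterns occur in $F$. We claim that every such cube with $t\ge\alpha$ satisfies
$$t\sqrt k\le640\,\alpha\sqrt m. \tag{15}$$

Use the cube's inputs and gaps $t_j$ as a design, and choose one $v\in G$ for each pattern. Consider two patterns that differ only at $j$. Their means differ by at most $3t_j/2$ at $j$ and by at most $\delta$ elsewhere. The relative entropy between the two samples is therefore at most
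$$\tfrac18\big(\tfrac94+k\delta^2/\alpha^2\big)<\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniformly random pattern, the prediction at $x_j$ thus falls on the wrong side of the midpoint with probability at least $1/4$. Its error is then at least $t_j/4$.

For $\zeta\sim\mathcal N(0,1)$, the function $\mathbb E|\zeta+u|-\mathbb E|\zeta|$ increases in $|u|$ and is at least $u^2/5$ for $|u|\le1$. The average excess risk is consequently at least
$$\min_j\ \frac14\cdot\frac{t_j^2}{80\sigma_j}\ \ge\ \frac t{640}\sqrt{k/m}.$$
It is also at most $\alpha$, which proves (15).

**Step 3: small Rademacher complexity.** We use the counting method of Alon *et al.* [1997]. By (15) with $k=1$, each coordinate of $F$ has range at most $640\alpha\sqrt m$. It therefore takes at most $q=1280m+1$ values. Put $Q=3mq^2$.

We claim that a subset of $F$ that is $t$-separated in $\ell_\infty$ and has $N\ge Q^j$ elements contains at least $2^j$ different $t$-cubes, counting the empty cube. This is clear for $j=0$.

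For $j\ge1$, form at least $N/3$ disjoint pairs. At least $N/Q$ of them are separated at the same coordinate by the same two values. These pairs give two subsets, each constant at that coordinate and each with at least $2^{j-1}$ cubes. A cube common to both subsets extends to an additional cube using that coordinate. The total is at least $2^j$, proving the claim.

There are at most $Q^k$ cubes of dimension at most $k$. Together with (15), this bounds the $\ell_\infty$ packing number of $F$ by
$$\log N(t)\le C\alpha^2m\log^2(2m)/t^2\qquad(t\ge\alpha).$$
Dudley's entropy bound gives
$$\mathbb E\max_{f\in F}\sum_i\varepsilon_if_i\le Cm\alpha+C\sqrt m\int_\alpha^{640\alpha\sqrt m}\sqrt{\log N(t)}\,dt\le Cm\alpha\log^2(2m).$$
Rounding and passing to the net each cost at most $m\alpha$. Hence
$$\sup_{x_1,\dots,x_m\in\mathcal X}\mathbb E\sup_{v\in G}\Big\langle v,\sum_i\varepsilon_ix_i\Big\rangle\le Cm\alpha\log^2(2m). \tag{16}$$

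**Step 4: applying the inverse theorem.** Define $\|u\|=\sup_{v,v'\in G}\langle v-v',u\rangle$. This is a norm, because $G$ is bounded and has positive Lebesgue measure. Its Rademacher sums are bounded by twice the right side of (16).

For independent $v,v'\sim\mu$, we have $\mathbb P(\|v-v'\|_*\le1)\ge9/16$. Borell's lemma and Jensen's inequality give $\mathbb E\|v-w_0\|_*\le C$. Thus $\mathbb E\|g\|_*\le C$ for Gaussian $\mu$. For log-concave $\mu$, Lemma 1 gives $\mathbb E\|g\|_*\le C\sqrt{\log(2d)}$.

Theorem 2 now yields $\Gamma_m\le Cm\alpha\log^4(2m)$, with the extra factor $\sqrt{\log(2d)}$ in the log-concave case. Let $\alpha\downarrow8\mathcal E_m$. $\square$

## 4 Comparison with unconstrained joint learning

### 4.1 The ball and the cube

Every cover satisfies $W_\Sigma(\mathcal X)\le W_\Sigma(\mathcal K)+\sqrt{\operatorname{tr}(A^T\Sigma A)}$. Hence $\Gamma_m\ge\sqrt m\,W_\Sigma(\mathcal X)$.

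For $\mathcal X=B_2$, this bound and the cover $A=I$ give $\Gamma_m\asymp\sqrt{m\operatorname{tr}\Sigma}$. On the input domain of [Li *et al.*, 2015], a shared center with a scalar metric is therefore already optimal up to logarithms for log-concave tasks.

For $\mathcal X=[-1,1]^d$, a diagonal $A$ gives $\Gamma_m\asymp\sqrt m\sum_k\Sigma_{kk}^{1/2}$. This is the population version of the $(2,1)$-norm of the task offsets.

The cube also shows that some assumption on $\mu$ is necessary. If $\mu$ is uniform on $\{\pm e_k\}_{k\le d}$, empirical risk minimization over these $2d$ vectors has excess risk $O(\sqrt{\log(2d)/m})$. However, $\Gamma_m/m\asymp\sqrt{d/m}$.

### 4.2 The cost of omitting the constraint

Let $\mathcal J_m$ be defined as in (1), but with learners restricted to (2) with $\mathcal B=\mathbb R^d$. Any center and any $D\succeq0$ are allowed. For singular $D$ we use the pseudoinverse and restrict $w$ to the range of $D$, as Li *et al.* do.

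**Theorem 3.** *Let $\kappa=\min\{\sqrt m,\max\{1,\sqrt{d/m}\}\}$. For every log-concave $\mu$ and every compact $\mathcal X$,*
$$\mathcal J_m\le C\kappa\sqrt{\log(2d)}\;\Gamma_m/m .$$
*For every $m\le d$, there is an input set on which standard Gaussian tasks satisfy*
$$\mathcal J_m\ge\frac{c\,\kappa}{\sqrt{\log(2d)}}\;\Gamma_m/m .$$

By Theorem 1, the worst-case ratio $\mathcal J_m/\mathcal E_m$ is therefore $\kappa$ up to logarithms. It reaches $d^{1/4}$ when $m=\sqrt d$.

*Proof.* For the upper bound, assume $\Sigma=I$ and take a cover of cost at most $2\Gamma_m$. By (13), $\mathcal X$ lies in an ellipsoid $A'B_2$ with $\|A'\|_F\le C(\sqrt d\,W(\mathcal K)+\|A\|_F)$. Applying (14) to this cover, with $r=0$ and no constraint, gives excess risk at most $C\max\{1,\sqrt{d/m}\}\Gamma_m/m$.

Alternatively, take $D=0$. By Lemma 1, the excess risk is at most $C\sqrt{\log(2d)}\,W(\mathcal K)+\|A\|_F$, which is at most $C\sqrt{m\log(2d)}\,\Gamma_m/m$. The better of the two choices proves the first claim.

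For the lower bound, let $\mathcal X=B_2\cup\{\kappa e_1,\dots,\kappa e_d\}$. The cover $\mathcal K=\{0,\pm\kappa e_1,\dots,\pm\kappa e_d\}$, $A=I$ gives $\Gamma_m/m\le C\sqrt{\log(2d)}\sqrt{d/m}$. It suffices to prove $\mathcal J_m\ge cE$, where $E=\kappa\sqrt{d/m}$.

The environment uses two types of task with equal probability. Fix any center $w_0$ and any $D$, and put $\bar D=\operatorname{tr}D/d$. The solution of (2) has the form $\hat w=D\sum_i\zeta_ix_i$ with $|\zeta_i|\le1$.

In the first type, every input is $x=\kappa\operatorname{sign}(v)/\sqrt{md}\in B_2$, and $y=\langle v,x\rangle$. The excess risk is at least
$$\mathbb E[\langle v-w_0,x\rangle-m\,x^TDx]=\sqrt{2/\pi}\,E-\kappa^2\bar D. \tag{17}$$

In the second type, every input is $\kappa e_k$, where $k$ is chosen uniformly for the task. Put $p_*=\kappa v_k$, $\gamma=1/(100\sqrt m)$ and $b=dE/\gamma$. The label equals $p_*$ with probability $\gamma$, and otherwise equals $p_*\pm b$ with equal probabilities. A prediction $p$ has excess risk at least $\gamma|p-p_*|$.

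Let $Z$ be the number of labels $p_*+b$ minus the number of labels $p_*-b$, and let $N_0$ count the remaining labels. Write $\tau=\kappa^2D_{kk}$ and $p_0=\kappa(w_0)_k$. If the fitted prediction $\hat p$ satisfies $|\hat p-p_*|<b$, the optimality condition gives
$$|\hat p-p_*|\ge|p_0-p_*+\tau Z|-\tau N_0 .$$
Paley–Zygmund gives $\mathbb P(|Z|\ge\sqrt m/2)\ge1/12$, and Markov's inequality gives $\mathbb P(N_0\ge\sqrt m/4)\le1/25$. The sign of $Z$ is symmetric given $(|Z|,N_0)$. With probability at least $1/50$, we therefore have $|\hat p-p_*|\ge\min\{b,\tau\sqrt m/4\}$.

Averaging over $k$, the excess risk on the second type is at least
$$\frac cd\sum_k\min\{dE,\kappa^2D_{kk}\}\ge c\min\{E,\kappa^2\bar D\}. \tag{18}$$
Both types have nonnegative excess risk. For every $\bar D$, one of (17) and (18) is at least $cE$. $\square$

## 5 Conclusion

For log-concave populations of linear tasks, we determined the worst-case excess absolute-loss risk up to logarithms, on every compact input domain and at every sample size. A shared center, a shared metric and one convex constraint attain it, and all three can be chosen from the first two moments of the population. We also found the worst-case cost of dropping the constraint. We have not optimized the logarithmic factors or given an efficient method for solving (3). Learning the shared quantities from finitely many data-poor tasks also remains outside the present analysis.
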